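\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{\mathsf{S}}
\DeclareMathOperator{\Near}{\mathsf{Near}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
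\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The nearest point problem on Schubert varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the Schubert varieties of real Grassmannians, in their quadratic model, by the cost of computing the Euclidean distance to them. Every family of Schubert varieties that is closed under a natural deletion operation has one of three behaviors. The problem is solvable in polynomial time; or it is NP-hard, has a quasi-polynomial approximation scheme, and has no fully polynomial one unless $\mathrm{FPT}=\mathrm{W}[1]$; or it is NP-hard even at inverse polynomial accuracy. Four sequences of binary words decide which case occurs. In particular, the nearest subspace containing a given subspace is found by an eigenvalue decomposition, but the nearest one containing some hyperplane of it is NP-hard to find.
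\end{abstract}

\maketitle

\section{Nearest point problem}\label{sec:near}

Let $\Omega \subseteq \Gr(k,\R^n)$ be a closed set of $k$-dimensional subspaces of $\R^n$. We identify a subspace with the orthogonal projector $P$ onto it. For real numbers $a \ne b$, the \emph{quadratic model} of $\Omega$ consists of the symmetric matrices $aP + b(I-P)$ with $P \in \Omega$, and the \emph{nearest point problem} asks for the one closest to a given $A \in \Sym^2(\R^n)$ in the Frobenius norm. Since
\[
\lVert A - aP - b(I-P) \rVert^2 = \lVert A - bI \rVert^2 + k(a^2-b^2) - 2(a-b)\tr(AP),
\]
the problem is, after a change of sign of $A$ if $a<b$, to
\begin{equation}\label{eq:problem}
\operatorname{maximize} \quad \tr(AP) \qquad \operatorname{subject~to} \quad P \in \Omega .
\end{equation}

Lai, Lim, and Ye \cite{LLY25} studied this problem for the Schubert varieties
\[
\Omega(\bU,\bW) = \{ \bV \in \Gr(k,\R^n) : \bU \subseteq \bV \subseteq \bW \}.
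\]
They showed that the number of stationary points, the Euclidean distance degree, is a binomial coefficient. This can be exponentially large, and yet a single eigenvalue decomposition gives the nearest point. They then asked for the Euclidean distance degree of the other Schubert varieties. As their own examples show, knowing that number would not tell us how hard \eqref{eq:problem} is to solve. So we ask directly: \emph{on which Schubert varieties can the nearest point be computed efficiently?}

The quantity in question is a classical one. When $\Omega$ is a Schubert variety, \eqref{eq:problem} is the inner problem in Wielandt's minimax principle \cite{Wielandt,Fulton}, which states that the minimum of its value over all positions of the defining flag is a sum of eigenvalues of $A$. We want its value for one given flag. In statistical terms this is principal component analysis in which the fitted subspace must share a prescribed number of dimensions with given subspaces.

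All of the possible behaviors already occur for a single condition
\begin{equation}\label{eq:single}
\{ \bV \in \Gr(k,\R^n) : \dim(\bV \cap \bF) \ge r \}, \qquad \dim \bF = p .
\end{equation}
The cases $r=p$ and $r=k$ are covered by \cite{LLY25}. We will see that the neighboring cases $r = p-1$ and $r = k-1$ are NP-hard, and so is the case $r=1$, $p=n-k$, where \eqref{eq:single} is a hypersurface of the Grassmannian. These three problems can nevertheless be solved to any inverse polynomial accuracy in quasi-polynomial time. When all four of $r$, $p-r$, $k-r$, and $n-p-k+r$ are large, inverse polynomial accuracy is itself NP-hard. Theorem~\ref{thm:main} gives the classification for arbitrary Schubert varieties.

\subsection*{Prior works and contributions}
Distances from a subspace to the varieties \eqref{eq:single} with $r=p$ or $r=k$ were expressed through principal angles in \cite{YL16}. After \cite{LLY25}, the stationary points of \eqref{eq:problem} on further Schubert varieties were counted in \cite{FRS,FHR}, with particular attention to $k=2$ and to the case where $A$ is itself a point of the Grassmannian. We know of no earlier hardness result for \eqref{eq:problem} on a Schubert variety. Optimization over the whole Grassmannian is NP-hard for quadratic objectives \cite{LLY24}, and so is the unbalanced Procrustes problem \cite{Shu}. In both the objective is nonlinear in $P$. Ours is linear, so any difficulty has to come from the incidence conditions. Like the reductions in those two works, the one in Section~\ref{sec:div} passes through a function of the squared coordinates of a unit vector.

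Our algorithms combine two known tools. One is the solution of few quadratic equations in many unknowns, due to Barvinok \cite{Barvinok} and Grigoriev and Pasechnik \cite{GP}. The other is rational approximation of $\lvert x \rvert$ \cite{Newman,Stenger}. The idea that rational approximation yields a quasi-polynomial algorithm for a low-rank perturbation of an eigenvalue problem comes from the work of Bravyi and Gosset on quantum impurity models \cite{BG}. For those models the running time has since been made polynomial \cite{ABC,JJP}. We show that no such improvement is possible for Schubert varieties unless $\mathrm{FPT}=\mathrm{W}[1]$, that is, unless $c$-cliques in graphs on $g$ vertices can be detected in time $f(c)\poly(g)$ for some computable $f$ \cite{DF}.

\subsection*{Notations and conventions}
We write $\lVert\,\cdot\,\rVert$ for the Euclidean and Frobenius norms and $\lVert\,\cdot\,\rVert_2$ for the spectral norm. The span of the first $j$ standard basis vectors is $\bF_j$ and the projector onto it is $\Pi_j$. A \emph{word} is a finite string of zeros and ones, with exponents denoting repetition. A \emph{subword} is obtained by deleting letters, not necessarily adjacent ones, and $w$ \emph{avoids} $v$ if $v$ is not a subword of $w$. Running times count bit operations. Constants in $O(\cdot)$ are absolute unless stated otherwise. When an $n \times n$ instance is being constructed, $O^*(x)$ stands for a scalar or matrix of norm at most $n^{O(1)}x$.

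\section{Schubert varieties}\label{sec:schubert}

It will be convenient to index Schubert varieties by words rather than partitions.

\begin{definition}
For a word $w = w_1 \cdots w_n$ with $k$ ones and $A \in \Sym^2(\R^n)$, let
\[
\Omega_w \coloneqq \{ \bV \in \Gr(k,\R^n) : \dim(\bV \cap \bF_j) \ge w_1 + \dots + w_j,\; j = 1,\dots,n \}, \qquad
\nu_w(A) \coloneqq \max_{P \in \Omega_w} \tr(AP).
\]
\end{definition}

Every Schubert variety of a real Grassmannian is some $\Omega_w$ in suitable orthonormal coordinates. By Gram--Schmidt and the identity $\dim(\bV^\perp \cap \bF_j^\perp) = n-k-j+\dim(\bV \cap \bF_j)$,
\begin{equation}\label{eq:bases}
\begin{aligned}
\bV \in \Omega_w &\iff \bV \text{ has an orthonormal basis } (x_j)_{w_j=1} \text{ with } x_j \in \bF_j \\
&\iff \bV^\perp \text{ has an orthonormal basis } (y_i)_{w_i=0} \text{ with } y_i \in \bF_{i-1}^\perp .
\end{aligned}
\end{equation}
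Let $w^*$ be $w$ read backwards with zeros and ones exchanged. By \eqref{eq:bases}, taking orthogonal complements and reversing the coordinates maps $\Omega_w$ onto $\Omega_{w^*}$. Hence computing $\nu_w$ and computing $\nu_{w^*}$ are equivalent problems.

The variety \eqref{eq:single} has the word $0^{p-r}1^r0^{n-p-k+r}1^{k-r}$. The varieties $\Omega(\bU,\bW)$ have the words $1^s0^p1^q0^t$, which are exactly the words avoiding $0101$. Our classification is in terms of four ways of stretching $0101$:
\[
\begin{array}{lll}
\sd_m \coloneqq 0^m\,1\,0\,1^m, \quad& \bV \in \Gr(m+1,\R^{2m+2}), \quad& \bV \cap \bF_{m+1} \ne \{0\};\\[2pt]
\se_m \coloneqq 0\,1^m\,0^m\,1^m, & \bV \in \Gr(2m,\R^{3m+1}), & \bV \text{ contains a hyperplane of } \bF_{m+1};\\[2pt]
\se_m^* = 0^m\,1^m\,0^m\,1, & \bV \in \Gr(m+1,\R^{3m+1}), & \bF_{2m} \text{ contains a hyperplane of } \bV;\\[2pt]
\sh_m \coloneqq 0^m\,1^m\,0^m\,1^m, \quad& \bV \in \Gr(2m,\R^{4m}), & \dim(\bV \cap \bF_{2m}) \ge m .
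\end{array}
\]

For a set of words $\cW$, let $\Near(\cW)$ be the following problem. The input is a word $w \in \cW$ of length $n$, a rational $A \in \Sym^2(\R^n)$ with $\lVert A \rVert_2 \le 1$, and an accuracy $\eps \le 1/2$ whose reciprocal is an integer. The output is a rational number within $\eps$ of $\nu_w(A)$. We write $L \ge n$ for the bit length of $(w,A)$. An algorithm with running time $\poly(L,1/\eps)$ is a \emph{fully polynomial approximation scheme}. An approximate nearest point gives an approximation of $\nu_w(A)$, so lower bounds for $\Near(\cW)$ also apply to finding the point.

We call $\cW$ \emph{hereditary} if it contains all subwords of its members. This is a natural condition to impose, because passing to a subword cannot make the problem harder.

\begin{lemma}\label{lem:delete}
Let $v$ be a subword of a word $w$ of length $n$. Let $E_1$ and $E_0$ be the coordinate projectors on the positions of the deleted ones and zeros. Given $A$ with $\lVert A \rVert_2 \le 1$, pad it with zeros in those positions to get $\tilde A$. Then for $M \ge 8n$,
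\[
\nu_w\bigl(\tilde A + M(E_1-E_0)\bigr) = M \tr E_1 + \nu_v(A) + O(n^{3/2}M^{-1/2}).
\]
\end{lemma}
\begin{proof}
A subspace $\bV'$ of the retained coordinates lies in $\Omega_v$ if and only if $\bV' \oplus \im E_1 \in \Omega_w$. So the left side is at least $M\tr E_1 + \nu_v(A)$. It follows that a maximizer $P$, with image $\bV$, satisfies
\[
\gamma^2 \coloneqq \lVert (I-P)E_1 \rVert^2 + \lVert PE_0 \rVert^2 \le 2n/M \le 1/4 .
\]
We have an orthogonal decomposition $\bV = \bV_0 \oplus P(\im E_1)$ with $\bV_0 = \bV \cap \ker E_1$. Its summands are within $O(\gamma)$, in spectral norm, of $\bV' \coloneqq (I-E_0)\bV_0$ and $\im E_1$. Moreover $e^{s(E_1-E_0)}\bV \to \bV' \oplus \im E_1$ as $s \to \infty$. Since $\Omega_w$ is closed and invariant under invertible diagonal matrices, $\bV' \in \Omega_v$. Thus $\tr(\tilde A P) \le \nu_v(A) + O(n\gamma)$, while $\tr((E_1-E_0)P) \le \tr E_1$.
\end{proof}

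Here is our main result.

\begin{theorem}[Trichotomy]\label{thm:main}
A hereditary set of words $\cW$ falls under exactly one of the following cases.
\begin{enumerate}[\upshape (i)]
\item\label{it:easy} For some $m$, none of $\sd_m$, $\se_m$, $\se_m^*$ is in $\cW$. Then $\Near(\cW)$ is solvable in time $\poly(L,\log(1/\eps))$.
\item\label{it:mid} $\cW$ contains every $\sd_m$, or every $\se_m$, or every $\se_m^*$, but not every $\sh_m$. Then $\Near(\cW)$ is NP-hard and has no fully polynomial approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$, but it is solvable in time $(n/\eps)^{O(\log^2(n/\eps))}\poly(L)$.
\item\label{it:hard} $\cW$ contains every $\sh_m$. Then $\Near(\cW)$ is NP-hard even when $1/\eps \le \poly(n)$.
\end{enumerate}
The constants in the running times depend on $\cW$.
\end{theorem}

The cases are exclusive because $\sd_m$, $\se_m$, $\se_m^*$ are subwords of $\sh_m$. They are exhaustive because each of the four words is a subword of its successor. The two algorithms are Theorems~\ref{thm:poly} and \ref{thm:quasi}, and the lower bounds are Theorems~\ref{thm:weak} and \ref{thm:strong}. Case~\eqref{it:easy} with $m=1$ consists of the varieties in \cite{LLY25}. With $m=k$ it includes all Schubert varieties of $\Gr(k,\R^n)$ for fixed $k$.

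\section{Nearest point on thin Schubert varieties}\label{sec:thin}

We think of $\Omega_w$ as thin if $w$ avoids $\sh_m$ for a small $m$. The plan is to sweep out such a variety by varieties $\Omega(\bU,\bW)$ that depend on only a few vectors, and then to search over these vectors. The first step is combinatorial.

\begin{lemma}\label{lem:words}
\begin{enumerate}[\upshape (a)]
\item\label{it:four} If $w$ avoids $\sh_m$, then $w = u_1u_2v_1v_2$, where $u_1$ and $v_1$ each have at most $m$ zeros, and $u_2$ and $v_2$ each have at most $m$ ones.
\item\label{it:two} If $w$ avoids $\sd_m$, $\se_m$, and $\se_m^*$, then either $w = uv$ where $u$ has at most $2m$ zeros and $v$ has at most $2m$ ones, or $w = 1^s\alpha\, 0^p1^q\beta\, 0^t$ where $\alpha$ and $\beta$ have length at most $2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For \eqref{it:four}, read $w$ from the left and cut after $m$ zeros, after $m$ further ones, and after $m$ further zeros, stopping early if the word ends. What remains has fewer than $m$ ones.

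For \eqref{it:two}, the same argument gives the first alternative if $w$ avoids $0^{2m}1^{2m}$. Otherwise remove the leading ones and trailing zeros, and write the rest as $\alpha\gamma\beta$, where $\alpha$ ends at the $m$th zero and $\beta$ starts at the $m$th one from the right. Then $0^m1^m$ is a subword of $\gamma$. Since $w$ avoids $\sd_m$, the word $\gamma$ avoids $10$, so $\gamma = 0^p1^q$ with $p,q \ge m$. As $\alpha$ starts with a zero and $w$ avoids $\se_m$, there are fewer than $m$ ones in $\alpha$. Likewise $\beta$ has fewer than $m$ zeros since $w$ avoids $\se_m^*$.
\end{proof}

\begin{proposition}\label{prop:param}
Let $w = uv$, where $w$ has $k$ ones and $u$ has length $p$.
\begin{enumerate}[\upshape (a)]
\item\label{it:sweep} $\Omega_w$ is the set of projectors $P$ of rank $k$ such that $P_u \oplus 0 \preceq P \preceq I_p \oplus P_v$ for some $P_u \in \Omega_u$ and $P_v \in \Omega_v$.
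\item\label{it:quad} Let $Y$ have a column $y_i \in \bF_p \cap \bF_{i-1}^\perp$ for each $i \le p$ with $w_i = 0$, and let $X$ have a column $x_j \in \bF_j$ for each $j > p$ with $w_j = 1$. Then $\Omega_w$ is the set of matrices $\Pi_p - YY^\tp + XX^\tp$, where $(X,Y,C)$ solves
\begin{equation}\label{eq:quad}
Y^\tp Y = I, \qquad X^\tp X = I, \qquad C = Y^\tp X, \qquad \lVert \Pi_p X \rVert^2 = \lVert C \rVert^2 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Given $\bV \in \Omega_w$, take the bases in \eqref{eq:bases}. Then $\bU = \spn\{x_j : j \le p\}$ and $\bW = \spn\{y_i : i > p\}^\perp$ have projectors of the form required in \eqref{it:sweep}, and $\bU \subseteq \bV \subseteq \bW$. Conversely, for such $\bU$ and $\bW$, the inclusion $\bU \subseteq \bV$ gives the conditions with $j \le p$ in the definition of $\Omega_w$, and $\bW^\perp \subseteq \bV^\perp$ gives those with $j \ge p$.

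By \eqref{eq:bases}, the points of $\Omega_w$ are the sums $P' + XX^\tp$ with $P' \in \Omega_u \oplus 0$, $X^\tp X = I$, and $P'X = 0$. The possible $P'$ are the matrices $\Pi_p - YY^\tp$ with $Y^\tp Y = I$. Part \eqref{it:quad} follows since $\lVert P'X \rVert^2 = \lVert \Pi_pX \rVert^2 - \lVert Y^\tp X \rVert^2$.
\end{proof}

If $u$ has at most $r$ zeros and $v$ at most $r$ ones, then \eqref{eq:quad} consists of $O(r^2)$ equations of degree at most two, however large $n$ is.

Replacing $A$ by $(A+I)/2$, we assume for the rest of this section that $0 \preceq A \preceq I$. Fix a factorization $w = uv$. For $\theta = (P_u,P_v) \in \Omega_u \times \Omega_v$ put
\[
P_- = P_u \oplus 0, \qquad R = (I_p \oplus P_v) - P_-, \qquad c = k - \rank P_- .
\]
The matrix $AR$ has the same eigenvalues $\lambda_1,\dots,\lambda_n \in [0,1]$ as $RAR$. By Ky Fan's theorem \cite{Fan}, the maximum of $\tr(AP)$ over projectors of rank $k$ with $P_- \preceq P \preceq P_- + R$ is $\tr(AP_-)$ plus the sum of the $c$ largest $\lambda_i$. So Proposition~\ref{prop:param}\eqref{it:sweep} gives
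\begin{equation}\label{eq:minimax}
\nu_w(A) = \max_{\theta}\, \min_{0 \le \mu \le 1} f(\theta,\mu), \qquad
f(\theta,\mu) \coloneqq \tr(AP_-) + c\mu + \sum_{i=1}^n \max(\lambda_i - \mu,0).
\end{equation}
As a function of $\mu \in \R$, $f$ is convex and $n$-Lipschitz. It is nonincreasing for $\mu \le 0$ and nondecreasing for $\mu \ge 1$. We will replace it by a rational function using the following standard approximation \cite{Newman,Stenger}.

\begin{lemma}\label{lem:rational}
For $0<\delta \le 1/2$ one can compute, in time $\poly(\log(1/\delta))$, rationals $0<a_j \le 2/\delta$ and $\delta/2 \le \omega_j \le 2/\delta$, $j = 1,\dots,J$, with $J = O(\log^2(1/\delta))$, such that
\[
\lvert x \rvert = \sum_{j=1}^J \frac{a_j x^2}{x^2+\omega_j^2} + O(\delta) \qquad \text{for } \lvert x \rvert \le 2 .
\]
\end{lemma}
\begin{proof}
Let $h = 1/\log(1/\delta)$ and $\omega_j = e^{jh}$. The Fourier transform of $\operatorname{sech} t$ is $\pi \operatorname{sech}(\pi\xi/2)$, so for $x \ne 0$ Poisson summation gives
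\[
\frac{2h}{\pi}\sum_{j \in \mathbb{Z}} \frac{\omega_jx^2}{x^2+\omega_j^2} = \frac{h\lvert x \rvert}{\pi} \sum_{j \in \mathbb{Z}} \operatorname{sech}(jh - \log\lvert x \rvert) = \lvert x \rvert\bigl(1+O(e^{-\pi^2/h})\bigr).
\]
The terms with $\omega_j \notin [\delta,1/\delta]$ contribute $O(\delta)$. Drop them and round the remaining constants to relative accuracy $\delta$.
\end{proof}

Let $z_j = \mu + \mathrm{i}\omega_j$. Since $\max(x,0) = (x+\lvert x \rvert)/2$, the function
\begin{equation}\label{eq:fhat}
\hat f(\theta,\mu) \coloneqq \tr(AP_-) + c\mu + \frac{\tr(AR) - n\mu}{2} + \frac12 \sum_{j=1}^J a_j \bigl( n - \omega_j \operatorname{Im} \tr (AR - z_jI)^{-1} \bigr)
\end{equation}
satisfies $\hat f = f + O(n\delta)$ for $-1 \le \mu \le 2$.

We need two results from real algebraic geometry.
\begin{enumerate}[(R1)]
\item\label{R1} Given $K$ equations of degree at most two in $N$ unknowns, with rational coefficients of total bit length $L$, one can decide whether they have a real solution, and find one if so, in time $(2N)^{O(K)}\poly(L)$. The solution is algebraic and can be approximated to $b$ bits in time $(2N)^{O(K)}\poly(L,b)$ \cite[Theorem~1.2 and Remark~1.3]{GP}. Weak inequalities are allowed too, by adding squared slack variables.
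\item\label{R2} First-order sentences over $\R$ in a fixed number of variables can be decided in time polynomial in their length and the degrees of the polynomials in them \cite[Theorem~1.1]{Renegar}.
\end{enumerate}

\begin{theorem}\label{thm:poly}
Fix $m$. For words $w$ avoiding $\sd_m$, $\se_m$, and $\se_m^*$, one can compute $\nu_w(A)$ to within $\eps$ in time $\poly(L,\log(1/\eps))$.
\end{theorem}
\begin{proof}
In the first alternative of Lemma~\ref{lem:words}\eqref{it:two}, the condition $\nu_w(A) \ge t$ is the solvability of the $O(m^2)$ equations \eqref{eq:quad} together with one quadratic inequality. We use (R\ref{R1}) and bisect on $t$.

In the second alternative take $u = 1^s\alpha\,0^p$ and $v = 1^q\beta\,0^t$. Then $\Omega_u = I_s \oplus \Omega_\alpha \oplus 0$ and $\Omega_v = I_q \oplus \Omega_\beta \oplus 0$. So $\theta$ ranges over one of finitely many semialgebraic sets in $O(m^2)$ variables, and $P_-$ and $R$ are affine in these variables. Take $\delta$ to be a small constant multiple of $\eps/n$. Then $\hat f$ is a rational function of $(\theta,\mu)$ of degree $O(nJ)$, with positive denominator $\prod_j \lvert \det(AR-z_jI) \rvert^2$. Since the number of variables is fixed, its numerator and denominator can be computed in polynomial time by interpolation. By (R\ref{R2}) we can decide in polynomial time whether there is a $\theta$ with $\hat f(\theta,\mu) \ge t$ for all $\mu \in [0,1]$. Now bisect on $t$ and use \eqref{eq:minimax}.
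\end{proof}

When $w$ only avoids $\sh_m$, the parameter $\theta$ has about $mn$ degrees of freedom. But for fixed $\mu$, the function $\hat f$ depends on few quadratic forms in them.

\begin{theorem}\label{thm:quasi}
If $w$ avoids $\sh_m$, then $\nu_w(A)$ can be computed to within $\eps$ in time
\[
(n/\eps)^{O(m^2\log^2(n/\eps))}\poly(L).
\]
\end{theorem}
\begin{proof}
We may assume $m \le n$, and it suffices to achieve error $O(\eps)$. Put $h = \eps/n$ and $\delta = h^2$. Take $u = u_1u_2$ and $v = v_1v_2$ as in Lemma~\ref{lem:words}\eqref{it:four}, and apply Proposition~\ref{prop:param}\eqref{it:quad} to each of $u$ and $v$. This parameterizes $\theta$ by a matrix $Z$ with $n$ rows and at most $4m$ unit columns, subject to $O(m^2)$ quadratic equations with $O(m^2)$ auxiliary unknowns. Call such a $Z$ feasible. The entries of $P_-$ are quadratic in $Z$, and
\[
R = R_0 + ZSZ^\tp
\]
for a fixed coordinate projector $R_0$ and a fixed diagonal matrix $S$ of signs.

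For nonreal $z$ let $M_s(z) = Z^\tp (AR_0 - zI)^{-s}AZ$, $s = 1,2$. The Woodbury identity gives
\begin{align*}
\tr(AR-zI)^{-1} &= \tr(AR_0-zI)^{-1} - \tr\bigl((S+M_1(z))^{-1}M_2(z)\bigr),\\
(S+M_1(z))^{-1} &= S - SZ^\tp(AR-zI)^{-1}AZS .
\end{align*}
The matrix $(AR-zI)^{-s}A = A^{1/2}(A^{1/2}RA^{1/2}-zI)^{-s}A^{1/2}$ has spectral norm at most $\lvert\operatorname{Im} z\rvert^{-s}$, and the same holds with $R_0$ in place of $R$. So $M_1(z_j)$, $M_2(z_j)$, and $(S+M_1(z_j))^{-1}$ have norm $(n/\delta)^{O(1)}$ for every feasible $Z$.

For rational $\mu$, let $q_\mu(Z) \in \R^K$ list $\tr(AP_-)$, $\tr(AR)$, and the real and imaginary parts of the entries of all $M_s(z_j)$. These are $K = O(m^2J)$ rational polynomials of degree at most two in $Z$. By \eqref{eq:fhat}, the bounds above, and the identity $U^{-1}-V^{-1} = U^{-1}(V-U)V^{-1}$, there is an integer $\Lambda = (n/\delta)^{O(1)}$ such that
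\begin{equation}\label{eq:lip}
\lVert q_\mu(Z) \rVert_\infty \le \Lambda, \qquad \lvert \hat f(Z,\mu) - \hat f(Z',\mu) \rvert \le \Lambda \lVert q_\mu(Z) - q_\mu(Z') \rVert_\infty
\end{equation}
for all feasible $Z$ and $Z'$.

The algorithm is as follows. Cover $[-\Lambda,\Lambda]^{3K}$ by closed cubes of side $\delta/\Lambda$. For each cube and each $\mu_0 \in h\mathbb{Z} \cap [0,1]$, use (R\ref{R1}) to look for a feasible $Z$ such that $(q_{\mu_0-h}(Z),q_{\mu_0}(Z),q_{\mu_0+h}(Z))$ lies in the cube. For each $Z$ found, compute $\min_\mu f(Z,\mu)$ to within $\eps$ from the eigenvalues of $RAR$. Return the largest result. There are $(n/\eps)^{O(K)}$ cubes and each costs $(n/\eps)^{O(K)}\poly(L)$, which gives the stated running time.

By \eqref{eq:minimax} the output is at most $\nu_w(A)+\eps$. For the other direction, let $Z_*$ be optimal in \eqref{eq:minimax} and let $\mu_0$ minimize $f(Z_*,\cdot)$ over $h\mathbb{Z}$. We can take $\mu_0 \in [0,1]$. The algorithm finds some $Z$ for this $\mu_0$ and the cube to which $Z_*$ belongs. By \eqref{eq:lip}, the functions $f(Z,\cdot)$ and $f(Z_*,\cdot)$ differ by $O(n\delta) = O(\eps h)$ at $\mu_0$ and at $\mu_0 \pm h$. Hence
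\[
f(Z,\mu_0) \ge \nu_w(A) - O(\eps h), \qquad f(Z,\mu_0 \pm h) \ge f(Z,\mu_0) - O(\eps h).
\]
By convexity, $f(Z,\mu) \ge f(Z,\mu_0) - O(\eps)$ when $h \le \lvert \mu-\mu_0 \rvert \le 1$. The same holds when $\lvert \mu-\mu_0 \rvert \le h$ because $f(Z,\cdot)$ is $n$-Lipschitz. So the output is at least $\nu_w(A) - O(\eps)$.
\end{proof}

Both algorithms also locate a nearly optimal point. In the first alternative of Theorem~\ref{thm:poly} it is supplied by (R\ref{R1}). Otherwise we obtain a nearly optimal $\theta$, either from (R\ref{R1}) or by bisecting on its boundedly many coordinates, and what is left is a nearest point problem on a variety $\Omega(\bU,\bW)$, solved in \cite{LLY25}.

\section{Nearest point on the Schubert divisor and its relatives}\label{sec:div}

We now show that the words $\sd_m$, $\se_m$, $\se_m^*$ must be excluded from Theorem~\ref{thm:poly}, and that Theorem~\ref{thm:quasi} cannot be made polynomial. The reductions start from a quadratic program of low rank. Let $\Delta_d = \{ s \in \R^d : s \ge 0,\; s_1+\dots+s_d = 1\}$. By a \emph{program with $J$ blocks} we mean
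\[
\Phi_* \coloneqq \min_{s \in \Delta_d} \sum_{l=1}^d s_l\, r_{j_l}(s),
\]
where $j_1,\dots,j_d \in \{1,\dots,J\}$ and $r_1,\dots,r_J$ are linear forms with rational coefficients in $[-1,1]$. Thus the variables are partitioned into $J$ blocks, and the objective is a sum of terms of the form (sum of a block)\,$\times$\,(linear form).

\begin{proposition}\label{prop:clique}
Given a graph on $g$ vertices with at least one edge, and an integer $2 \le c \le g$, one can construct in time $\poly(g)$ a program with $J = O(c^2)$ blocks and a rational $1/\poly(g) \le \xi \le 1$ such that $\Phi_* \le 0$ if the graph has a $c$-clique and $\Phi_* \ge \xi$ if it does not.
\end{proposition}
\begin{proof}
Label the vertices $1,\dots,g$. Take nonnegative variables $z_0,\dots,z_c$ and $p^{ab}_{uv}$, where $1 \le a<b \le c$ and $(u,v)$ runs over ordered pairs of adjacent vertices. Constrain the sum of all variables to be $\tau = cg + c^2$. Put $\sigma_{ab} = \sum_{u,v} p^{ab}_{uv}$, $\Lambda = 9c^2\tau^4$, and $\Psi = \sum_{a<b}\Psi_{ab}$, where
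\[
\Psi_{ab} = \sum_{u,v} p^{ab}_{uv}\bigl((z_a-u)^2+(z_b-v)^2\bigr) + (1-\sigma_{ab})(z_a^2+z_b^2) + \Lambda(1-\sigma_{ab})^2 .
\]
Given a clique, let $z_1,\dots,z_c$ be its vertices, let $p^{ab}$ be the indicator of $(z_a,z_b)$, and let $z_0$ take up the slack. Then $\Psi = 0$.

Suppose there is no clique, and consider any feasible point. Round each of $z_1,\dots,z_c$ to a nearest label. For some $a<b$ the two labels are equal or nonadjacent, and then the first sum in $\Psi_{ab}$ is at least $\sigma_{ab}/4$. Since $z_a,z_b \le \tau$,
\[
\Psi_{ab} \ge \frac14 - 3\tau^2\lvert 1-\sigma_{ab} \rvert + \Lambda(1-\sigma_{ab})^2 \ge \frac14 - \frac{1}{4c^2}.
\]
In the same way every other term of $\Psi$ is at least $-1/(4c^2)$. Hence $\Psi \ge 1/8$.

Make each $z_a$ a block and each family $p^{ab}$ a block. The cubic terms in $\Psi_{ab}$ cancel, and every quadratic term has a factor $z_a$, $z_b$, or $\sigma_{ab}$. Terms of lower degree can be multiplied by the sum of all blocks divided by $\tau$. Dividing the variables by $\tau$ and the objective by a suitable integer of size $\poly(g)$ gives the required program.
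\end{proof}

Fix a program with $J$ blocks and define
\[
C = \diag(j_1,\dots,j_d) \in \Sym^2(\R^d), \qquad N = \diag(I_d,2I_d,\dots,JI_d) \in \Sym^2(\R^{Jd}).
\]
The Cauchy matrix $H = (1/(i+j))_{i,j=1}^J$ is invertible. With $\lVert\,\cdot\,\rVert_\infty$ the largest absolute row sum, put
\[
\delta_J = \frac{1}{8J^2\lVert H^{-1} \rVert_\infty}, \qquad \kappa_j = \frac{1}{8J}\sum_{i=1}^J \frac{1}{i+j}.
\]
Then $1/(16J) \le \kappa_j \le 1/16$ and $\delta_J \le 1/8$, and $\delta_J \ge 2^{-\poly(J)}$ by Cramer's rule. To a unit vector $y \in \R^d$ we associate $s = (y_1^2,\dots,y_d^2) \in \Delta_d$. The next lemma stores $J$ linear forms in the values of one resolvent at $J$ points.

\begin{lemma}\label{lem:cauchy}
Let $\rho_1,\dots,\rho_J$ be linear forms on $\R^d$ with coefficients in $[-J,J]$ and let $0<\delta \le \delta_J$. There is an explicit $T \in \R^{Jd \times d}$ with $\lVert T \rVert_2 \le 1/2$ such that for all unit vectors $y$,
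\[
(Ty)^\tp (N+jI)^{-1} Ty = \kappa_j + \delta\rho_j(s), \qquad j = 1,\dots,J.
\]
\end{lemma}
\begin{proof}
The linear forms $t_i(s) = (s_1+\dots+s_d)/(8J) + \delta\sum_j (H^{-1})_{ij}\rho_j(s)$ have coefficients in $[0,1/(4J)]$. Let $T_i$ be the diagonal matrix of the square roots of the coefficients of $t_i$, and stack $T_1,\dots,T_J$ to form $T$. Then $\lVert T_iy \rVert^2 = t_i(s)$. So $\lVert Ty \rVert^2 \le 1/4$, and the left side is $\sum_i t_i(s)/(i+j) = \kappa_j+\delta\rho_j(s)$.
\end{proof}

We also need second-order perturbation theory with an explicit error term. The proof is the usual Schrieffer--Wolff rotation \cite{BDL}.

\begin{lemma}\label{lem:second}
Let $M_+ \in \Sym^2(\R^d)$, $M_- \in \Sym^2(\R^{d'})$, and $E \in \R^{d' \times d}$ have norm at most $\Lambda$, where $\Lambda \ge 1$, and suppose that $\lambda_{\min}(M_+) \ge \lambda_{\max}(M_-)+1/2$. Let $Z$ solve $ZM_+ - M_-Z = E$. For $0<\eta \le 1/(8\Lambda)$, the $d$ largest eigenvalues of
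\[
M = \begin{bmatrix} M_+ & \eta E^\tp \\ \eta E & M_- \end{bmatrix}
\]
are within $O(\Lambda^4\eta^3)$ of the eigenvalues of $M_+ + \tfrac12\eta^2(E^\tp Z + Z^\tp E)$, both taken in decreasing order.
\end{lemma}
\begin{proof}
Diagonalizing $M_\pm$ shows that $\lVert Z \rVert \le 2\Lambda$. Write $M = M_0+\eta M_1$ with $M_0 = \diag(M_+,M_-)$, and let $K = \begin{bsmallmatrix} 0 & -Z^\tp \\ Z & 0 \end{bsmallmatrix}$. Then $[M_0,K] = -M_1$, so
\[
e^{-\eta K}Me^{\eta K} = M_0 + \tfrac12\eta^2[M_1,K] + O(\Lambda^4\eta^3), \qquad [M_1,K] = \diag(E^\tp Z+Z^\tp E,\, -EZ^\tp-ZE^\tp).
\]
The second-order term has spectral norm at most $1/32$, so the spectra of the two diagonal blocks stay separated. Apply Weyl's inequality.
\end{proof}

\begin{theorem}\label{thm:weak}
Let $\cW$ be hereditary and contain every $\sd_m$, or every $\se_m$, or every $\se_m^*$. Then $\Near(\cW)$ is NP-hard, and it has no fully polynomial approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$.
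\end{theorem}
\begin{proof}
By the duality $w \mapsto w^*$ we need only treat $\sd_m$ and $\se_m$. Take the program from Proposition~\ref{prop:clique}, let $0<\delta \le \delta_J$, and put $\eta = \delta^2$.

\emph{The words $\sd_m$.} Take $T$ from Lemma~\ref{lem:cauchy} with $\rho_j = -\kappa_jr_j$, and let $D$ be diagonal with $D_{ll} = \sqrt{\kappa_{j_l}}$. On $\R^n = \R^{Jd} \oplus \R^d$ define
\[
A_0 = \diag(N,-C), \qquad \bF = \{ (Ty,\eta Dy) : y \in \R^d \}.
\]
Let $A = Q^\tp A_0Q$, where $Q$ is orthogonal and $Q\bF_d = \bF$. The word $w = 0^{d-1}101^{Jd-1}$ is a subword of $\sd_{Jd}$. For this word, $\tr N - \nu_w(A)$ is the minimum of
\[
\ell(\bV) \coloneqq \tr N - \tr(A_0P) = \tr\bigl(N(I-P_{11})\bigr) + \tr(CP_{22})
\]
over all $\bV \in \Gr(Jd,\R^n)$ with $\bV \cap \bF \ne \{0\}$, where $P_{11}$ and $P_{22}$ are the diagonal blocks of the projector $P$ onto $\bV$. If $\vartheta$ is the largest principal angle between $\bV$ and $\R^{Jd}$, then $\ell(\bV) \ge 2\sin^2\vartheta$. So if $\ell(\bV)<2$, then $\bV$ is the graph of a matrix $Z \in \R^{d \times Jd}$. For any such graph, $I-P_{11} = Z^\tp Z(I+Z^\tp Z)^{-1}$ and $P_{22} = ZZ^\tp(I+ZZ^\tp)^{-1}$. Writing $z_l^\tp$ for the rows of $Z$, we get
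\begin{equation}\label{eq:sandwich}
\bigl(1-\tfrac12\ell(\bV)\bigr)\, q(Z) \le q(Z) \cos^2\vartheta \le \ell(\bV) \le q(Z), \qquad q(Z) \coloneqq \sum_{l=1}^d z_l^\tp(N+j_lI)z_l .
\end{equation}
The graph meets $\bF$ nontrivially if and only if there is a unit vector $y$ with $z_l^\tp Ty = \eta D_{ll}y_l$ for all $l$. For fixed $y$ this is one linear constraint on each row, and the least value of $q$ is
\[
\sum_{l=1}^d \frac{\eta^2\kappa_{j_l}y_l^2}{(Ty)^\tp(N+j_lI)^{-1}Ty} = \eta^2 \sum_{l=1}^d \frac{s_l}{1-\delta r_{j_l}(s)} .
\]
The minimum of this over $y$ is $\eta^2(1+\delta\Phi_*+O(\delta^2))$, and it is at most $2\eta^2$. By \eqref{eq:sandwich} the minimum of $\ell$ differs from it by $O(\eta^4)$. Therefore
\begin{equation}\label{eq:valued}
\nu_w(A) = \tr N - \delta^4 - \delta^5\bigl(\Phi_* + O(\delta)\bigr).
\end{equation}

\emph{The words $\se_m$.} Take $T$ from Lemma~\ref{lem:cauchy} with $\rho_j = -(j-\kappa_j)r_j$, and let $D$ be diagonal with $D_{ll} = \sqrt{j_l-\kappa_{j_l}}$. On $\R^n = \bF_d \oplus \R^d \oplus \R^{Jd}$ define
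\[
A = \begin{bmatrix} 0 & \eta D & T^\tp \\ \eta D & C & 0 \\ T & 0 & -N \end{bmatrix}.
\]
The word $w = 01^{d-1}0^{Jd}1^d$ is a subword of $\se_{Jd}$. The points of $\Omega_w$ are the sums $(\bF_d \cap y^\perp) \oplus \bV'$, where $y \in \bF_d$ is a unit vector and $\bV'$ is any $d$-dimensional subspace of $\R y \oplus \R^d \oplus \R^{Jd}$. The first summand contributes nothing to $\tr(AP)$. The compression of $A$ to $\R^d \oplus (\R y \oplus \R^{Jd})$ is the matrix $M$ of Lemma~\ref{lem:second} with
\[
M_+ = C, \qquad M_- = \begin{bmatrix} 0 & (Ty)^\tp \\ Ty & -N \end{bmatrix}, \qquad E = \begin{bmatrix} (Dy)^\tp \\ 0 \end{bmatrix}.
\]
The gap condition holds since $\lambda_{\max}(M_-) \le \lVert Ty \rVert \le 1/2$. The $l$th column of $Z$ is $D_{ll}y_l(j_lI-M_-)^{-1}e_1$, and taking a Schur complement gives
\[
e_1^\tp(jI-M_-)^{-1}e_1 = \frac{1}{j - (Ty)^\tp(N+jI)^{-1}Ty} = \frac{1}{(j-\kappa_j)(1+\delta r_j(s))}.
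\]
So once $\delta$ is smaller than a fixed inverse power of $n$, the maximum over $\bV'$ is
\[
\tr C + \eta^2\sum_{l=1}^d \frac{s_l}{1+\delta r_{j_l}(s)} + O^*(\eta^3),
\]
uniformly in $y$. Maximizing over $y$, we get
\begin{equation}\label{eq:valuee}
\nu_w(A) = \tr C + \delta^4 - \delta^5\bigl(\Phi_* + O^*(\delta)\bigr).
\end{equation}

\emph{Choice of parameters.} In both constructions $n \le \poly(g)$ and $\lVert A \rVert_2 \le n$. Take $\delta = \delta_J\xi n^{-c_0}$, with $c_0$ an absolute constant so large that the error terms next to $\Phi_*$ in \eqref{eq:valued} and \eqref{eq:valuee} are at most $\xi/8$. Then knowing $\nu_w(A)$ to within $\delta^5\xi/4$ decides whether the graph has a $c$-clique.

The entries of $A$ can be computed to $b$ bits in time $\poly(g,b)$. They involve only square roots of rationals and, in the first construction, the matrix $Q$. We may take $Q$ to be the orthogonal factor in the QR decomposition of $\begin{bsmallmatrix} T & I \\ \eta D & 0 \end{bsmallmatrix}$, whose condition number is $\poly(n)/\eta$. Since $\lvert \nu_w(A)-\nu_w(A') \rvert \le n\lVert A-A' \rVert_2$, we may replace $A/(2n)$ by a rational approximation. We have thus built, in time $\poly(g)$, an instance of $\Near(\cW)$ that decides the clique problem and has
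\[
1/\eps \le 2^{\poly(c)}\poly(g).
\]
As $\log(1/\eps) \le \poly(g)$, the problem is NP-hard. A fully polynomial approximation scheme would detect $c$-cliques in time $2^{\poly(c)}\poly(g)$.
\end{proof}

\section{Nearest point on thick Schubert varieties}\label{sec:thick}

It remains to treat $\sh_m$ without using exponentially small numbers. Here the source of hardness is a least squares problem whose unknowns are two projectors.

Let $G$ be the adjacency matrix of a graph on $\{1,\dots,2m\}$. Let $u$ be the least number of edges left uncut by a partition of the vertices into two sets of size $m$. Computing $u$ is NP-hard, since the maximum cut problem \cite{GJS} for a graph on $m$ vertices reduces to it by adding $m$ isolated vertices. Put $B = \diag(1,2,\dots,2m)$ and $n = 4m$.

\begin{proposition}\label{prop:sylvester}
If $\gamma>0$ is smaller than a fixed inverse power of $n$, then
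\[
\min_{P,R \in \Gr(m,\R^{2m})} \lVert PB - BR - \gamma G \rVert^2 = 2u\gamma^2 + O^*(\gamma^3).
\]
\end{proposition}
\begin{proof}
Let $\Pi$ be the coordinate projector on one half of an optimal partition. Put $T_{ij} = G_{ij}/(i+j)$ if $i$ and $j$ lie in different halves, and $T_{ij} = 0$ otherwise. Then $T$ is tangent to the Grassmannian at $\Pi$, so there are projectors $P = \Pi+\gamma T+O^*(\gamma^2)$ and $R = \Pi-\gamma T+O^*(\gamma^2)$. For these, $PB-BR = \gamma(TB+BT)+O^*(\gamma^2)$, and $TB+BT$ is the adjacency matrix of the cut edges. This proves the upper bound.

For the lower bound, let $(P,R)$ be a minimizer and let $X = PB-BR$. By the upper bound, $X = O^*(\gamma)$. Since
\[
XB - BX^\tp = PB^2 - B^2P
\]
and the diagonal entries of $B^2$ are distinct integers, the off-diagonal entries of $P$ are $O^*(\gamma)$. From $P^2 = P$ and $\tr P = m$ it follows that $P = \Pi+O^*(\gamma)$ for some coordinate projector $\Pi$ of rank $m$. Also $R-P = B^{-1}(PB-BP-X) = O^*(\gamma)$.

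Partition all matrices according to $\im \Pi \oplus \ker \Pi$. If $\Pi+E$ is a projector, then $E = \Pi E+E\Pi+E^2$, so the diagonal blocks of $E$ agree up to sign with those of $E^2$. Hence the diagonal blocks of $P-\Pi$ and $R-\Pi$ are $O^*(\gamma^2)$, and so are those of $X = (P-\Pi)B-B(R-\Pi)$. The diagonal blocks of $G$ contain at least $2u$ ones. Therefore $\lVert X-\gamma G \rVert^2 \ge 2u\gamma^2 - O^*(\gamma^3)$.
\end{proof}

The objective in Proposition~\ref{prop:sylvester} is bilinear in $(P,R)$ up to linear terms. A single Schubert condition produces exactly this bilinear term at second order.

\begin{theorem}\label{thm:strong}
The problem $\Near(\{\sh_m : m \ge 1\})$ is NP-hard even when $1/\eps \le \poly(n)$.
\end{theorem}
\begin{proof}
Let $\gamma = n^{-c_0}$ for a large absolute constant $c_0$, and let $\eta = \gamma^3$. Put $S = (BG+GB)/2$ and define, on $\R^{n} = \bF_{2m} \oplus \bF_{2m}^\perp$,
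\[
A = \begin{bmatrix} \eta^2A_1 & \eta B \\ \eta B & I+\eta^2A_2 \end{bmatrix}, \qquad A_1 = \gamma S+\tfrac12B^2, \qquad A_2 = \gamma S-\tfrac12B^2 .
\]
The points of $\Omega_{\sh_m}$ are the sums $\im P \oplus \bV'$, where $P$ is a projector of rank $m$ on $\bF_{2m}$ and $\bV'$ is any $m$-dimensional subspace of $\bF_{2m}^\perp \oplus \ker P$. The compression of $A$ to the latter space is the matrix $M$ of Lemma~\ref{lem:second} with
\[
M_+ = I+\eta^2A_2, \qquad M_- = O^*(\eta^2), \qquad E = (I-P)B .
\]
Hence $Z = E+O^*(\eta^2)$, and the $2m$ largest eigenvalues of $M$ are those of $I+\eta^2(A_2+B(I-P)B)$ up to $O^*(\eta^3)$. By Ky Fan's theorem, the sum of the $m$ largest is a maximum over projectors of rank $m$, which we write as $I-R$. This gives
\[
\nu_{\sh_m}(A) = m + \eta^2 \max_{P,R \in \Gr(m,\R^{2m})} \Bigl[ \tr(A_1P) + \tr\bigl((I-R)(A_2+B(I-P)B)\bigr) \Bigr] + O^*(\eta^3).
\]
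Since $\tr S = 0$, the expression in brackets equals
\[
\tfrac12\tr B^2 - \tfrac12\tr(B^2P) - \tfrac12\tr(B^2R) + \tr(PBRB) + \gamma\tr\bigl(S(P-R)\bigr) = \kappa - \tfrac12\lVert PB-BR-\gamma G \rVert^2,
\]
where $\kappa = \frac12(\tr B^2+\gamma^2\lVert G \rVert^2)$. By Proposition~\ref{prop:sylvester},
\[
\nu_{\sh_m}(A) = m+\gamma^6\kappa - \gamma^8\bigl(u+O^*(\gamma)\bigr).
\]
For $c_0$ large, the error term next to $u$ is at most $1/8$ and $\lVert A \rVert_2 \le 2$. So the integer $u$ is determined by the value of $\nu_{\sh_m}(A/2)$ to within $\gamma^8/8$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In \cite{YL16,FRS,FHR} the data point is often a subspace rather than an arbitrary symmetric matrix. That restriction does not remove the difficulty.

\begin{corollary}[Chordal distance to a Schubert variety]
Given a word $w$ of length $n$ with $k$ ones and a rational projector $P_0 \in \Gr(k,\R^n)$, it is NP-hard to compute $\min_{P \in \Omega_w}\lVert P-P_0 \rVert^2$ to within $1/\poly(n)$.
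\end{corollary}
\begin{proof}
Take an instance $(\sh_m,A)$ from Theorem~\ref{thm:strong}, normalized so that $0 \preceq A \preceq I$. Let $w = 1^{2m}\sh_m0^{4m}$, which has $4m$ ones, so that $\Omega_w = I_{2m} \oplus \Omega_{\sh_m} \oplus 0$. Let $P_0 = UU^\tp$, where
\[
U = \begin{bmatrix} 0 \\ A^{1/2} \\ (I-A)^{1/2} \end{bmatrix} \in \R^{10m \times 4m}
\]
has orthonormal columns. Then $\min_{P \in \Omega_w}\lVert P-P_0 \rVert^2 = 8m-2\nu_{\sh_m}(A)$. To make $P_0$ rational, replace it by $\tilde U(\tilde U^\tp\tilde U)^{-1}\tilde U^\tp$ for a rational approximation $\tilde U$ of $U$.
\end{proof}

\section{Conclusion}

The closed-form nearest points in \cite{LLY25} belong to the words that avoid $0101$. Theorem~\ref{thm:main} describes how tractability is lost as this pattern is stretched. Unless $\mathrm{P}=\mathrm{NP}$, polynomial time ends exactly when one of $\sd_m$, $\se_m$, $\se_m^*$ can be arbitrarily long, while quasi-polynomial approximation survives until $\sh_m$ can be. The hard instances do not depend on $A$ being in special position, since $\nu_w$ is Lipschitz and they may be perturbed to be generic.

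We leave two problems open. The first is to find the corresponding classification for Schubert varieties of flag manifolds in the isospectral model, where words are replaced by permutations and the answer may depend on the model parameters. The second is to determine the true running time in Theorem~\ref{thm:main}\eqref{it:mid}. We have shown that the exponent of $n/\eps$ is $O(\log^2(n/\eps))$ and, unless $\mathrm{FPT}=\mathrm{W}[1]$, unbounded.

\end{document}
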